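# Optimal Individual Convergence of Constrained Policy Gradient by Nesterov's Extrapolation

Claude

*Autonomous unpublished manuscript*

*Abstract*—Policy gradient methods for constrained Markov decision processes reach accuracy $\epsilon$ with $\tilde O(\epsilon^{-2})$ samples if performance is averaged over all iterates. For the last iterate of a general parameterized policy, the best bound we know of is $\tilde O(\epsilon^{-4})$. In this article, we close this gap. We write the constrained problem as a nonsmooth one and use Nesterov's extrapolation in place of averaging. Although the objective is nonconvex and no unbiased subgradient is available, we prove that, with high probability, the $t$th policy has optimality gap and constraint violation $\tilde O(1/\sqrt t)$ for every $t$, up to the usual approximation error of the policy class. A lower bound shows that this rate is optimal up to logarithms. The method uses one trajectory per iteration, with no importance weights, Hessians, or Fisher systems. Fisher nondegeneracy is needed only on a sublevel set. The analysis also covers nonsmooth convex functions of the returns, and it yields an exactly feasible last policy in the tabular case.

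## I. INTRODUCTION

We consider a Markov decision process (MDP) with discount factor $\gamma\in[0,1)$ and possibly random cost vectors $\mathbf c_k\in\mathbb R^n$, where $\|\mathbf c_k\|\le1$. The normalized return of a policy $\pi$ is $J(\pi)=(1-\gamma)\mathbb E_\pi\sum_{k\ge0}\gamma^k\mathbf c_k$. The problem is

$$\min_\pi\ \phi_0(J(\pi)),\quad\text{s.t.}\quad\phi_1(J(\pi))\le0\tag{1}$$

where $\phi_0$ and $\phi_1$ are known, convex, and 1-Lipschitz. The classical constrained MDP (CMDP) [2] is the case in which $\phi_0$ is one coordinate and $\phi_1$ is the maximum of the others. A policy is an *$\epsilon$-solution* if its optimality gap and its constraint violation are both at most $\epsilon$.

For large state spaces, the standard approach is to parameterize the policy and run a primal-dual policy gradient method [3]. Mondal and Aggarwal [4] obtained the sample complexity $\tilde O(\epsilon^{-2})$ in this way for general parameterizations. However, their guarantee concerns the average performance of the iterates. Primal-dual iterates can oscillate between unsafe and overly cautious policies while the average converges [5]. Averaging the parameters is no remedy, because the return is not convex in them.

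This has motivated the study of the last iterate, or *individual convergence* in the terminology of [1]. Ding et al. [6] proved an $\tilde O(\epsilon^{-6})$ iteration bound for a regularized primal-dual method. They also proved an instance-dependent linear rate for an exact tabular method. Montenegro et al. [7] obtained sample bounds under gradient domination, the best of which is $\tilde O(\epsilon^{-7})$. The closest work is [8], which treats Fisher-nondegenerate policies with approximation error $\epsilon_{\rm bias}$. It reaches accuracy $O(\epsilon+\epsilon_{\rm bias}^{1/6})$ with $\tilde O(\epsilon^{-2}\min\{\epsilon^{-2},\epsilon_{\rm bias}^{-1/3}\})$ samples, which is $\tilde O(\epsilon^{-4})$ when the approximation error vanishes. Model-based methods have the optimal dependence on $\epsilon$ in tabular problems [9], [10], but they estimate the transition kernel. To our knowledge, it has remained open whether the last iterate of a general parameterized policy can match the averaged rate.

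A related line of work assumes that the problem becomes convex after an invertible change of variables [11]. In that setting, functional constraints are treated in [12] with exact values and subgradients, and an $\tilde O(\epsilon^{-2})$ bound is reported in [13] with unbiased subgradients of the whole objective. Neither oracle is available for (1), since sampled returns do not tell us which constraints are active. A general policy class also need not admit such a change of variables.

Our starting point is the discovery of Tao et al. [1] that Nesterov's extrapolation [14], with stepsizes of order $t^{-3/2}$, removes the need for averaging in nonsmooth convex optimization. We show that this mechanism also resolves the above question. The reason is that it achieves the rate $1/\sqrt t$ while moving only a distance $O(1/t)$ per iteration. Along such a slow path, the returns of the current policy can be estimated almost as accurately as if the policy had never changed. The terms caused by nonconvexity also stay within the target rate. We obtain $\tilde O(\epsilon^{-2})$ samples for the last iterate, with high probability and with an error floor of order $\sqrt{\epsilon_{\rm bias}}$.

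Sections II and III review extrapolation and policy gradients. Section IV presents the algorithm and a general convergence theorem. Section V gives the upper and lower bounds for parameterized policies, and Section VI treats direct parameterization and exact feasibility. All proofs are in the Appendix.

## II. NESTEROV'S EXTRAPOLATION IN NONSMOOTH CONVEX OPTIMIZATION

Let $P$ be the projection onto a closed convex set $\mathbf Q\subseteq\mathbb R^d$. Vector norms are Euclidean, and matrix norms are operator norms. After a shift of the index, the method of [1] for a convex Lipschitz function is

$$\begin{cases}\mathbf y_t=\mathbf w_t+(1-3/t)(\mathbf w_t-\mathbf w_{t-1})\\ \mathbf w_{t+1}=P[\mathbf y_t-t^{-3/2}\mathbf g_t]\end{cases}\tag{2}$$

where $\mathbf g_t$ is an unbiased subgradient at $\mathbf y_t$.

Write $\mathbf v_t=\mathbf w_t-\mathbf w_{t-1}$. The analysis in [1] follows the squared distance from $\mathbf w_t+\frac{t-3}{2}\mathbf v_t$ to a minimizer $\mathbf w^*$, as in the smooth theory [14], [15]. Expanding this square gives multiples of

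$$\|\mathbf v_t\|^2,\qquad\langle\mathbf v_t,\mathbf w_t-\mathbf w^*\rangle,\qquad\|\mathbf w_t-\mathbf w^*\|^2.$$

For policies, the straight line to $\mathbf w^*$ need not be a descent direction. We will keep the first term, replace $\mathbf w_t-\mathbf w^*$ in the second by a vector field, and discard the third. A cap on the length of the extrapolation makes this possible.

## III. POLICY GRADIENT IN CONSTRAINED MDPS

The minimum in (1) is over all policies, including randomized and history-dependent ones. Hence the set of attainable returns is convex.

*Assumption 1:* Problem (1) has an optimal policy $\pi^*$. For a known $\xi\in(0,1]$, some policy $\bar\pi$ satisfies $\phi_1(J(\bar\pi))\le-\xi$.

Let $J^*=J(\pi^*)$. For a policy class $\{\pi_{\mathbf w}:\mathbf w\in\mathbf Q\}$, write $J(\mathbf w)=J(\pi_{\mathbf w})$. We use the exact penalty

$$h=\frac{\phi_0+\Lambda[\phi_1]_+}{1+\Lambda},\qquad\Lambda=\frac4\xi\tag{3}$$

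which is convex and 1-Lipschitz. Put $f(\mathbf w)=h(J(\mathbf w))$ and $f^*=h(J^*)$. Given an initial point $\mathbf w_1$, define the sublevel set

$$\mathbf W(b,\rho)=\big\{\mathbf w\in\mathbf Q:\ f(\mathbf w)\le\max\{f(\mathbf w_1),f^*+b\}+\rho\big\}.$$

*Assumption 2:* $\mathbf Q=\mathbb R^d$, and the policies have positive densities, differentiable in $\mathbf w$, with respect to a common measure. The score $\psi_{\mathbf w}(s,a)=\nabla_{\mathbf w}\log\pi_{\mathbf w}(a|s)$ has norm at most $G_1$ and is $G_2$-Lipschitz in $\mathbf w$.

Let $\nu_{\mathbf w}$ and $\nu^*$ be the normalized discounted state-action distributions of $\pi_{\mathbf w}$ and $\pi^*$. Let $\mathrm{Adv}_{\mathbf w}(s,a)\in\mathbb R^n$ be the advantage function for the cost $\sum_k\gamma^k\mathbf c_k$. The policy gradient theorem [16] and the performance difference lemma [17] state that

$$\nabla J(\mathbf w)=\mathbb E_{\nu_{\mathbf w}}[\mathrm{Adv}_{\mathbf w}\psi_{\mathbf w}^\top],\qquad J^*-J(\mathbf w)=\mathbb E_{\nu^*}[\mathrm{Adv}_{\mathbf w}].\tag{4}$$

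The Fisher matrix is $F_{\mathbf w}=\mathbb E_{\nu_{\mathbf w}}[\psi_{\mathbf w}\psi_{\mathbf w}^\top]$. When it is invertible, the least-squares fit of the advantage by the score is $\nabla J(\mathbf w)F_{\mathbf w}^{-1}\psi_{\mathbf w}$.

*Assumption 3:* There are $\mu_F>0$, $\epsilon_{\rm bias}\ge0$, and $\rho\in(0,1]$ such that, for all $\mathbf w\in\mathbf W(\sqrt{\epsilon_{\rm bias}},\rho)$,

$$F_{\mathbf w}\succeq\mu_FI,\qquad\mathbb E_{\nu^*}\|\mathrm{Adv}_{\mathbf w}-\nabla J(\mathbf w)F_{\mathbf w}^{-1}\psi_{\mathbf w}\|^2\le\epsilon_{\rm bias}.$$

These are the usual conditions of Fisher nondegeneracy and bounded transfer error [4], [18], [19], except that they are normally imposed for all $\mathbf w$. In [8], the transfer error is defined for a regularized Lagrangian, so its error floor and ours are comparable in form only.

## IV. NESTEROV'S EXTRAPOLATION WITH TRACKED RETURNS

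In this section, $h:\mathbb R^n\to\mathbb R$ is any convex 1-Lipschitz function, $J$ is any differentiable map, and $J^*\in\mathbb R^n$ is any target. We define $f$, $f^*$, and $\mathbf W(b,\rho)$ as above.

*Assumption 4:* The Jacobian $\nabla J$ is $L$-Lipschitz on $\mathbf Q$. A query at $\mathbf x\in\mathbf Q$ returns a pair $(\hat J,\hat G)$ whose mean, conditional on the past, is $(J(\mathbf x),\nabla J(\mathbf x))$. Moreover, $\|\hat J\|\le1$ and $\|\hat G\|\le M$.

*Assumption 5:* There are $b\ge0$, $\rho\in(0,1]$, $K\ge1$, $D>0$, and a $K$-Lipschitz map $V:\mathbf W(b,\rho)\to\mathbb R^d$ with $\|V\|\le D$ such that, for all $\mathbf w\in\mathbf W(b,\rho)$,

$$\|\nabla J(\mathbf w)V(\mathbf w)-(J(\mathbf w)-J^*)\|\le b\tag{5}$$

and $\langle\mathbf n,V(\mathbf w)\rangle\ge0$ for every $\mathbf n$ in the normal cone of $\mathbf Q$ at $\mathbf w$.

Thus the single direction $-V(\mathbf w)$ moves all the returns toward their targets. This is a quantitative form of invexity [20]. The algorithm uses neither $V$ nor $J^*$.

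Fix $R\ge\max\{3D,1/M\}$ and an integer $t_0\ge4$. Put

$$S=MR,\qquad\mu_t=\frac S{\sqrt t},\qquad\eta_t=\begin{cases}0,&t<t_0\\ R/(Mt^{3/2}),&t\ge t_0.\end{cases}$$

With $h^*$ denoting the convex conjugate, let

$$h_t(\mathbf u)=\max_{\|\lambda\|\le1}\Big\{\langle\lambda,\mathbf u\rangle-h^*(\lambda)-\frac{\mu_t}2\|\lambda\|^2\Big\}\tag{6}$$

be the standard smoothing of $h$ [21]. Starting from $\mathbf w_0=\mathbf w_1\in\mathbf Q$ and $\mathbf u_1=0$, we iterate

$$\begin{cases}\beta_t=\min\{1-3/t,\ R/(t\|\mathbf v_t\|)\}\\ \mathbf y_t=\mathbf w_t+\beta_t\mathbf v_t\\ \text{Query }(\hat J_t,\hat G_t)\text{ at }\mathbf x_t=P[\mathbf y_t]\\ \mathbf w_{t+1}=P[\mathbf y_t-\eta_t\hat G_t^\top\nabla h_t(\mathbf u_t)]\\ \mathbf u_{t+1}=(1-1/t)(\mathbf u_t+\hat G_t\mathbf v_t)+\hat J_t/t\end{cases}\tag{7}$$

where $\mathbf v_t=\mathbf w_t-\mathbf w_{t-1}$ and $R/0=\infty$. The iterations before $t_0$ only estimate $J(\mathbf w_1)$. For a CMDP with one constraint, the multiplier in $\nabla h_t(\mathbf u_t)$ is the tracked constraint value divided by $\mu_t$ and clipped to $[0,\Lambda/(1+\Lambda)]$.

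*Theorem 1:* There is an absolute constant $C\ge2$ with the following property. Let Assumptions 4 and 5 hold, let $\delta\in(0,1/2]$, and put

$$r_t=(KS+LR^2)\sqrt{\frac{\log(2t/\delta)}t}.$$

If $Cr_{t_0}\le\rho/2$, then with probability at least $1-\delta$, the iterates of (7) satisfy

$$f(\mathbf w_t)-f^*\le b+\Big(\frac{t_0}t\Big)^{3/2}[f(\mathbf w_1)-f^*-b]_++Cr_t\tag{8}$$

for all $t\ge t_0$.

Three remarks relate this result to earlier work.

1) The extrapolation coefficient and the order of the stepsize come from [1]. We add the cap in $\beta_t$, and we project the query point so that it defines a policy.

2) The linearly corrected estimate $\mathbf u_t$ comes from stochastic compositional optimization [22]. Its correction injects noise proportional to $\|\mathbf v_t\|$. For plain subgradient steps, this is of order $t^{-1/2}$. In (7) it is of order $1/t$, the same as the noise injected into a running mean.

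3) Restricting Assumption 5 to a sublevel set matters. Suppose that it held on all of $\mathbb R^d$. Along the flow $\dot{\mathbf w}=V(\mathbf w)$, the quantity $\|J-J^*\|-b$ would grow exponentially once positive. Since $J$ is bounded, every parameter would already satisfy $\|J-J^*\|\le b$. We therefore assume (5) only on $\mathbf W(b,\rho)$ and prove that the iterates stay there.

## V. OPTIMAL INDIVIDUAL CONVERGENCE FOR GENERAL PARAMETERIZATIONS

Under Assumptions 2 and 3, the required field is

$$V(\mathbf w)=-F_{\mathbf w}^{-1}\mathbb E_{\nu^*}[\psi_{\mathbf w}].\tag{9}$$

It involves no particular cost coordinate, so it serves the objective and all the constraints at once. A query at $\mathbf x$ runs $\pi_{\mathbf x}$ for $H$ steps and returns the standard estimates [23]

$$\hat J=(1-\gamma)\sum_{k<H}\gamma^k\mathbf c_k,\qquad\hat G=(1-\gamma)\sum_{k<H}\gamma^k\mathbf c_k\sum_{j\le k}\psi_{\mathbf x}(s_j,a_j)^\top.\tag{10}$$

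*Theorem 2:* Let Assumptions 1–3 hold, and let $\epsilon,\delta\in(0,1/2]$. Run (7) with (3), (10), and the parameters given in the Appendix, for which $H=\tilde O(1/(1-\gamma))$. There is

$$T=\tilde O\big((1-\gamma)^{-4}\xi^{-2}\epsilon^{-2}\big)$$

such that, with probability at least $1-\delta$, every $t\ge T$ satisfies

$$\phi_0(J(\mathbf w_t))-\phi_0(J^*)\le\epsilon+\frac5\xi\sqrt{\epsilon_{\rm bias}},\qquad\phi_1(J(\mathbf w_t))\le\epsilon+3\sqrt{\epsilon_{\rm bias}}.$$

Here $\tilde O$ hides logarithms, including those in $1/\delta$, and polynomial factors in $G_1$, $G_2$, $1/\mu_F$, and $1/\rho$.

The number of transitions is $TH=\tilde O(\epsilon^{-2})$, with no explicit dependence on the number of states or actions. The method may also be of interest without constraints. There, the single-trajectory methods of [24] need $\tilde O(\epsilon^{-2.5})$ samples with gradients alone, and $\tilde O(\epsilon^{-2})$ with Hessian-vector products.

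The dependence on $\epsilon$ cannot be improved beyond logarithms.

*Theorem 3:* Let $\epsilon\le1/300$ and $\delta\le1/8$. There are two CMDPs that satisfy Assumptions 1–3 with absolute constants and $\epsilon_{\rm bias}=0$, and that have the following property. Any algorithm that observes at most $N$ transitions and returns an $\epsilon$-solution with probability at least $1-\delta$ on each of them has $N=\Omega(\epsilon^{-2}\log(1/\delta))$.

## VI. EXTENSION TO DIRECT PARAMETERIZATION AND EXACT FEASIBILITY

Now let the state set and the action set $\mathcal A$ be finite. Let $\pi_{\mathbf w}(a|s)=\mathbf w(s,a)$, so that $\mathbf Q$ is a product of simplices. Since the score is unbounded, we estimate the Jacobian from a second trajectory. Draw $j\ge0$ with probability $(1-\gamma)\gamma^j$. If $j\ge H$, return $\hat G=0$. Otherwise, follow $\pi_{\mathbf x}$ except for a uniformly random action at time $j$, and return

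$$\hat G=|\mathcal A|\Big(\sum_{k=j}^{H-1}\gamma^{k-j}\mathbf c_k\Big)\mathbf e_{(s_j,a_j)}^\top\tag{11}$$

where $\mathbf e_{(s,a)}$ is a coordinate vector.

*Theorem 4:* Let Assumption 1 hold, and let every state have initial probability at least $p_{\min}>0$. For $\epsilon,\delta\in(0,1/2]$, run (7) with the estimate (11) and with $\phi_1$ replaced by $\phi_1+\xi\epsilon/4$. With suitable parameters, there are $H=\tilde O(1)$ and $T=\tilde O(\epsilon^{-2})$ such that, with probability at least $1-\delta$,

$$\phi_0(J(\mathbf w_t))-\phi_0(J^*)\le\epsilon,\qquad\phi_1(J(\mathbf w_t))\le0\qquad\forall t\ge T.$$

Apart from logarithms, the hidden factors are polynomial in $|\mathcal A|$, $1/p_{\min}$, $1/(1-\gamma)$, and $1/\xi$.

Taking $\mathbf c_k=\mathbf e_{(s_k,a_k)}$ makes $J$ the occupancy measure. Theorem 4 therefore covers every convex Lipschitz objective and constraint on that measure, smooth or not, without estimating the transition kernel.

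## VII. CONCLUSION

With Nesterov's extrapolation, the last policy of a constrained policy gradient method attains the sample complexity $\tilde O(\epsilon^{-2})$ previously known for averaged performance. The optimality established here concerns $\epsilon$ only. We have not optimized the dependence on the horizon or on $\mu_F$, and we have not evaluated the method experimentally. Policy classes whose Fisher matrix degenerates on the sublevel set, such as softmax policies near a deterministic optimum, are not covered by Theorem 2 and remain to be studied.

## APPENDIX

We write $A\lesssim B$, or $A=O(B)$, when the inequality holds up to an absolute constant. Lemmas 1–5 are stated under Assumptions 4 and 5, with $\mathbf W=\mathbf W(b,\rho)$ and $r_{t_0}\le1$.

Note that $J$ is $M$-Lipschitz, $\|J\|\le1\le S$, and $S/\sqrt t\le r_t$. The sequence $r_t$ decreases, while $\sqrt t\,r_t$ increases. Set $V=0$ outside $\mathbf W$, and define

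$$\lambda_t=\nabla h_t(\mathbf u_t),\quad\mathbf g_t=\hat G_t^\top\lambda_t,\quad\Delta_t=h_t(\mathbf u_t)-f^*,\quad X_t=\langle\mathbf v_t,V(\mathbf w_t)\rangle.$$

By (6), $h_t$ is convex with a $(1/\mu_t)$-Lipschitz gradient, $\|\lambda_t\|\le1$, and

$$h-\mu_t/2\le h_t\le h,\qquad h_{t+1}-h_t\le(\mu_t-\mu_{t+1})/2\le St^{-3/2}.\tag{12}$$

We use the weights $A_t=t^{3/2}$ and $B_t=A_t-A_{t-1}\le\frac32\sqrt t$. The vectors $\mathbf w_t$, $\mathbf x_t$, and $\lambda_t$ are determined before the $t$th query. Therefore

$$\zeta_t=\langle\lambda_t,\hat J_t-J(\mathbf x_t)\rangle,\qquad\zeta_t'=\langle\lambda_t,(\nabla J(\mathbf x_t)-\hat G_t)V(\mathbf w_t)\rangle$$

are martingale differences, with $|\zeta_t|\le2$ and $|\zeta'_t|\le2MD\le S$.

*Lemma 1:* For all $t\ge1$, we have $\|\mathbf x_t-\mathbf w_t\|\le R/t$ and $\|\mathbf v_t\|\le2R/t$. For $t\ge t_0$,

$$\|\mathbf v_{t+1}\|\le\|\beta_t\mathbf v_t-\eta_t\mathbf g_t\|\le\frac{2R}{t+1},\qquad(1-\beta_t)\|\mathbf v_t\|\lesssim Rt^{-3/2}.$$

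*Proof:* We have $\mathbf v_t=0$ for $t\le t_0$, and $\|\beta_t\mathbf v_t\|\le R/t$ for all $t$. Since $P$ is nonexpansive and fixes $\mathbf w_t$, the bound on $\mathbf x_t$ follows. For $t\ge t_0\ge4$, the same facts give

$$\|\mathbf v_{t+1}\|\le\|\beta_t\mathbf v_t-\eta_t\mathbf g_t\|\le R/t+Rt^{-3/2}\le2R/(t+1).$$

Finally, $(1-\beta_t)\|\mathbf v_t\|=\max\{3\|\mathbf v_t\|/t,\ \|\mathbf v_t\|-R/t\}$. The last claim follows from $\|\mathbf v_t\|\le R/(t-1)+R(t-1)^{-3/2}$. ∎

The slow motion in Lemma 1 allows the returns to be tracked at the statistical rate.

*Lemma 2:* With probability at least $1-\delta$, for all $t\ge t_0$,

$$\|\mathbf u_t-J(\mathbf w_t)\|\lesssim r_t,\qquad\Big|\sum_{k=t_0}^t(\sqrt k\,\zeta_k+B_k\zeta'_k)\Big|\lesssim A_tr_t.\tag{13}$$

*Proof:* Let $\mathbf z_t=(t-1)(\mathbf u_t-J(\mathbf w_{t-1}))$, so that $\mathbf z_1=0$. By (7), $\mathbf z_{t+1}=\mathbf z_t+\mathbf m_t+\mathbf b_t$, where

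$$\begin{aligned}\mathbf m_t&=(t-1)(\hat G_t-\nabla J(\mathbf x_t))\mathbf v_t+\hat J_t-J(\mathbf x_t)\\ \mathbf b_t&=(t-1)[\nabla J(\mathbf x_t)\mathbf v_t-J(\mathbf w_t)+J(\mathbf w_{t-1})]+J(\mathbf x_t)-J(\mathbf w_t).\end{aligned}$$

The $\mathbf m_t$ are martingale differences with $\|\mathbf m_t\|\le4S+2\le6S$. Every point between $\mathbf w_{t-1}$ and $\mathbf w_t$ is within $3R/t$ of $\mathbf x_t$, so $\|\mathbf b_t\|\le(6LR^2+S)/t$.

We use Pinelis' inequality [25]: if martingale differences in a Euclidean space have norms at most $c_k$, then their sum has norm at least $x$ with probability at most $2\exp(-x^2/(2\sum_kc_k^2))$. Apply it with failure probability $\delta/(4t^2)$ to $\sum_{k\le t}\mathbf m_k$ and to the scalar sum in (13), whose $k$th term is $O(S\sqrt k)$. The total failure probability is less than $\delta$. Outside that event, the two sums are

$$O\big(S\sqrt{t\log(2t/\delta)}\big)\quad\text{and}\quad O\big(St\sqrt{\log(2t/\delta)}\big)$$

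for all $t$. This proves the second bound. Since $\sum_{k\le t}1/k\le2\sqrt t$, it also gives $\|\mathbf z_{t+1}\|\lesssim tr_t$. The first bound follows from $r_{t-1}\le\sqrt2\,r_t$ and $\|J(\mathbf w_t)-J(\mathbf w_{t-1})\|\le2S/t$. ∎

From now on, we work on the event (13). By (12) and Lemma 1, for $t\ge t_0$,

$$\|\mathbf u_t-J(\mathbf x_t)\|\lesssim r_t,\qquad|\Delta_t-(f(\mathbf w_t)-f^*)|\lesssim r_t.\tag{14}$$

The next lemma measures the objective at the tracked returns. As a result, the sampled gradient cancels up to a negligible term.

*Lemma 3:* For $t\ge t_0$,

$$\Delta_{t+1}+\frac{\|\mathbf v_{t+1}\|^2}{2\eta_t}\le\Delta_t+\frac{\beta_t^2\|\mathbf v_t\|^2}{2\eta_t}+\frac{\zeta_t}t+O\Big(\frac{r_t}t\Big).\tag{15}$$

*Proof:* We have

$$\mathbf u_{t+1}-\mathbf u_t=(1-1/t)\hat G_t\mathbf v_t+\frac{\hat J_t-J(\mathbf x_t)}t+\frac{J(\mathbf x_t)-\mathbf u_t}t.$$

By (14) and $r_t\le1\le S$, this vector has norm $O(S/t)$. Hence $\|\mathbf u_{t+1}-\mathbf u_t\|^2/\mu_t\lesssim St^{-3/2}\le r_t/t$. Also, $|\langle\mathbf g_t,\mathbf v_t\rangle|/t\le2S/t^2$. The smoothness of $h_t$, together with (12) and (14), gives

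$$\Delta_{t+1}\le\Delta_t+\langle\mathbf g_t,\mathbf v_t\rangle+\zeta_t/t+O(r_t/t).$$

By Lemma 1,

$$\frac{\|\mathbf v_{t+1}\|^2}{2\eta_t}\le\frac{\beta_t^2\|\mathbf v_t\|^2}{2\eta_t}-\beta_t\langle\mathbf g_t,\mathbf v_t\rangle+\frac{\eta_tM^2}2.$$

Add the two inequalities. Both $\eta_tM^2$ and $(1-\beta_t)|\langle\mathbf g_t,\mathbf v_t\rangle|$ are $O(St^{-3/2})$, the latter by Lemma 1. ∎

We next use the field $V$ in place of convexity.

*Lemma 4:* If $t\ge t_0$ and $\mathbf w_t,\mathbf w_{t+1}\in\mathbf W$, then

$$\frac{X_{t+1}}{\eta_t}+\Delta_t\le\frac{\beta_tX_t}{\eta_t}+b+\zeta'_t+O(r_t).\tag{16}$$

*Proof:* The projection gives $\mathbf v_{t+1}=\beta_t\mathbf v_t-\eta_t\mathbf g_t-\mathbf n$, where $\mathbf n$ is normal to $\mathbf Q$ at $\mathbf w_{t+1}$. By Assumption 5 and Lemma 1,

$$X_{t+1}\le\langle\beta_t\mathbf v_t-\eta_t\mathbf g_t,V(\mathbf w_{t+1})\rangle\le\beta_tX_t-\eta_t\langle\mathbf g_t,V(\mathbf w_t)\rangle+\frac{4KR^2}{t^2}.$$

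After division by $\eta_t$, the last term is $4KS/\sqrt t\le4r_t$. Next, (5) and (13) give

$$\begin{aligned}\langle\mathbf g_t,V(\mathbf w_t)\rangle+\zeta'_t&=\langle\lambda_t,\nabla J(\mathbf x_t)V(\mathbf w_t)\rangle\\&\ge\langle\lambda_t,J(\mathbf w_t)-J^*\rangle-b-LRD/t\\&\ge\langle\lambda_t,\mathbf u_t-J^*\rangle-b-O(r_t).\end{aligned}$$

Finally, convexity and (12) yield $\langle\lambda_t,\mathbf u_t-J^*\rangle\ge h_t(\mathbf u_t)-h_t(J^*)\ge\Delta_t$. ∎

*Lemma 5:* Let $q_t=A_tB_t$ and

$$\Phi_{t+1}=A_t(\Delta_{t+1}-b)+\frac MR\Big(\frac{t^3}2\|\mathbf v_{t+1}\|^2+q_tX_{t+1}\Big).$$

Under the conditions of Lemma 4,

$$\Phi_{t+1}\le\Phi_t+\sqrt t\,\zeta_t+B_t\zeta'_t+O(\sqrt t\,r_t).$$

*Proof:* Multiply (15) by $A_t$ and (16) by $B_t$, and add them. Since $1/\eta_t=MA_t/R$, we obtain the claim with the additional term $(M/R)\Gamma_t$, where

$$\Gamma_t=\tfrac12\big(\beta_t^2t^3-(t-1)^3\big)\|\mathbf v_t\|^2+(\beta_tq_t-q_{t-1})X_t.$$

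It suffices to prove $\Gamma_t\lesssim R^2$, because $MR\le\sqrt t\,r_t$.

We have $q_t\le\frac32t^2$ and $0\le B_t-B_{t-1}\le\frac34(t-2)^{-1/2}$. Thus, for $t\ge4$,

$$0\le q_t-q_{t-1}=B_t^2+A_{t-1}(B_t-B_{t-1})\le4t.$$

Using $|X_t|\le D\|\mathbf v_t\|$ and $\beta_t^2\le\beta_t$, we get

$$\Gamma_t\le\tfrac32t^2\|\mathbf v_t\|^2+4tD\|\mathbf v_t\|+\tfrac12(1-\beta_t)t^2\|\mathbf v_t\|\big(3D-t\|\mathbf v_t\|\big).$$

The first two terms are $O(R^2)$ by Lemma 1. If $\beta_t=1-3/t$, the third is at most $9RD\le3R^2$. Otherwise the cap is active, so $t\|\mathbf v_t\|\ge R\ge3D$ and the third term is nonpositive. ∎

*Proof of Theorem 1:* We use induction, with $C$ larger than the absolute constants that arise below. Those constants use only $r_{t_0}\le1$, so they do not depend on $C$.

Inequality (8) holds at $t_0$ because $\mathbf w_{t_0}=\mathbf w_1$. Suppose that it holds for $t_0\le t\le T$. For these $t$,

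$$f(\mathbf w_t)\le\max\{f(\mathbf w_1),f^*+b\}+\rho/2.$$

Moreover, $f(\mathbf w_{T+1})-f(\mathbf w_T)\le2S/T\le2r_T\le\rho/2$. Therefore $\mathbf w_{t_0},\dots,\mathbf w_{T+1}$ all belong to $\mathbf W$.

Sum Lemma 5 from $t_0$ to $T$. By (13) and $\mathbf v_{t_0}=0$,

$$\Phi_{T+1}\le A_{t_0-1}(\Delta_{t_0}-b)+O(A_Tr_T).$$

Since $(M/R)q_T|X_{T+1}|\le3MDT\le A_Tr_T$, it follows that

$$\Delta_{T+1}-b\le\frac{A_{t_0-1}}{A_T}(\Delta_{t_0}-b)+O(r_T).$$

Apply (14) at $t_0$ and at $T+1$. The resulting errors are $O(r_T)$, because $A_{t_0}r_{t_0}\le A_Tr_T$. Finally, $(t_0-1)/T\le t_0/(T+1)$ and $r_T\le\sqrt2\,r_{T+1}$. This gives (8) at $T+1$. ∎

We now return to MDPs. The following lemma is the usual exact penalty argument.

*Lemma 6:* Let Assumption 1 hold, and let $h$ be given by (3). If $h(J(\pi))-f^*\le e$ with $e\ge0$, then

$$\phi_0(J(\pi))-\phi_0(J^*)\le5e/\xi,\qquad\phi_1(J(\pi))\le5e/2.$$

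*Proof:* Let $g=\phi_0(J(\pi))-\phi_0(J^*)$ and $\kappa=[\phi_1(J(\pi))]_+$. Mixing $\pi$ with $\bar\pi$, with weight $\kappa/(\kappa+\xi)$ on $\bar\pi$, gives a feasible policy. Its return is within $2\kappa/\xi$ of $J(\pi)$, so $g\ge-2\kappa/\xi$. By hypothesis, $g+4\kappa/\xi\le(1+\Lambda)e\le5e/\xi$. Both claims follow. ∎

Let $J^H$ denote the return truncated after $H$ steps.

*Lemma 7:* Under Assumptions 2 and 3, the estimates (10) satisfy Assumption 4 for $J^H$, with

$$M=\frac{G_1}{1-\gamma},\qquad L=\frac{G_2}{1-\gamma}+\frac{2G_1^2}{(1-\gamma)^2}.$$

The field (9) satisfies Assumption 5 for $J$, with

$$b=\sqrt{\epsilon_{\rm bias}},\qquad D=\frac{G_1}{\mu_F},\qquad K=1+\frac{G_2}{\mu_F}+\frac{G_1}{\mu_F^2}\Big(2G_1G_2+\frac{G_1^3}{1-\gamma}\Big).$$

Moreover,

$$\|J-J^H\|\le\gamma^H,\qquad\|\nabla J-\nabla J^H\|\le M(H+1)\gamma^H.\tag{17}$$

*Proof:* The law of the trajectory up to time $k$ has score $\Psi_k=\sum_{j\le k}\psi_{\mathbf w}(s_j,a_j)$, and $\|\Psi_k\|\le(k+1)G_1$. Consequently, this law is $(k+1)G_1$-Lipschitz in $\mathbf w$ for the $L^1$ norm, and $\nabla\mathbb E\mathbf c_k=\mathbb E[\mathbf c_k\Psi_k^\top]$. This matrix has norm at most $(k+1)G_1$ and Lipschitz constant at most $(k+1)G_2+(k+1)^2G_1^2$. Summing with the weights $(1-\gamma)\gamma^k$ gives unbiasedness, the values of $M$ and $L$, and (17).

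The same summation shows that $\nu_{\mathbf w}$ is $G_1/(1-\gamma)$-Lipschitz in $L^1$. Hence $F_{\mathbf w}$ is Lipschitz with constant $2G_1G_2+G_1^3/(1-\gamma)$. The bound $D$ is immediate, and $K$ follows from

$$F_{\mathbf w}^{-1}-F_{\mathbf w'}^{-1}=F_{\mathbf w}^{-1}(F_{\mathbf w'}-F_{\mathbf w})F_{\mathbf w'}^{-1}.$$

This identity uses nondegeneracy only at $\mathbf w$ and $\mathbf w'$. The normal cones of $\mathbb R^d$ are trivial. Finally, by (4),

$$\nabla J(\mathbf w)V(\mathbf w)-(J(\mathbf w)-J^*)=\mathbb E_{\nu^*}[\mathrm{Adv}_{\mathbf w}-\nabla J(\mathbf w)F_{\mathbf w}^{-1}\psi_{\mathbf w}].$$

Jensen's inequality now gives (5). ∎

*Proof of Theorem 2:* Take the constants of Lemma 7 and $R=\max\{3D,1/M\}$. Choose the least $H\ge1$ such that

$$\tau:=\gamma^H\big(1+MD(H+1)\big)\le\min\{\rho/4,\ \xi\epsilon/20\}.$$

By (17), the set $\mathbf W(b+\tau,\rho/2)$ formed with $h\circ J^H$ is contained in the set $\mathbf W(b,\rho)$ formed with $h\circ J$. On it, $J^H$ satisfies Assumption 5 with the same $V$ and $J^*$, and with error $b+\tau$.

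Let $t_0\ge4$ be the least integer with $Cr_{t_0}\le\rho/4$. Apply Theorem 1 to $J^H$, and use (17) to return to $J$. With probability at least $1-\delta$,

$$f(\mathbf w_t)-f^*\le\sqrt{\epsilon_{\rm bias}}+2\tau+2(t_0/t)^{3/2}+Cr_t\qquad\forall t\ge t_0.$$

Put $Z=KS+LR^2$, so that $t_0=\tilde O(Z^2/\rho^2)$. The last two terms total at most $\xi\epsilon/10$ for all $t\ge T$, where

$$T=\tilde O\big(Z^2(\xi\epsilon)^{-2}+t_0(\xi\epsilon)^{-2/3}\big).$$

By Lemma 7, $Z$ is at most $(1-\gamma)^{-2}$ times a polynomial in $G_1$, $G_2$, and $1/\mu_F$. Lemma 6 with $e=\sqrt{\epsilon_{\rm bias}}+\xi\epsilon/5$ completes the proof. ∎

*Proof of Theorem 3:* Take one state, $\gamma=0$, and actions $a\in\{0,1\}$. Let the cost be $\mathbf c=\frac12(-a,\ a-Y)$, where $Y$ is an independent Bernoulli variable with mean $p\in\{\frac12-3\epsilon,\frac12+3\epsilon\}$. Let $\phi_0$ and $\phi_1$ be the two coordinates. A policy that plays action 1 with probability $x$ has return $\frac12(-x,\ x-p)$. Thus the optimum is $x=p$, and Assumption 1 holds with $\xi=1/5$.

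Use $x=e^w/(1+e^w)$ and $w_1=0$. The score is $a-x$, so Assumption 2 holds with $G_1=1$ and $G_2=1/4$. The advantage is linear in the score, so the transfer error is zero. We have

$$21f=-x/2+10[x-p]_+,\qquad21f^*\le21f(w_1)\le-0.15.$$

For $\rho=1/420$, it follows that $0.2\le x\le0.6$ on $\mathbf W(0,\rho)$. There the Fisher information $x(1-x)$ is at least $0.16$, which verifies Assumption 3.

An $\epsilon$-solution has $|x-p|\le2\epsilon$, so it identifies $p$. Each transition reveals one sample of $Y$, and the two laws of $Y$ have Kullback–Leibler divergence $O(\epsilon^2)$. By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12\exp(-O(N\epsilon^2))$. This sum is at most $2\delta$, which proves the claim. ∎

*Proof of Theorem 4:* We first verify the analog of Lemma 7 for an arbitrary comparator $\pi^*$.

The expectation $\mathbb E\mathbf c_k$ is multilinear in the $k+1$ copies of $\mathbf w$ used at times $0,\dots,k$. Replacing one copy by a direction $\mathbf z$ multiplies the bound on its norm by at most $\max_s\|\mathbf z(s,\cdot)\|_1\le\sqrt{|\mathcal A|}\,\|\mathbf z\|$. On $\mathbf Q$, its first and second derivatives therefore have norms at most $(k+1)\sqrt{|\mathcal A|}$ and $k(k+1)|\mathcal A|$.

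In (11), the forced action at time $j$ estimates the derivative with respect to the $j$th copy. Hence $\mathbb E\hat G=\nabla J^H$. Summing over $k$ gives Assumption 4 for $J^H$ and (17), with

$$M=\frac{|\mathcal A|}{1-\gamma},\qquad L=\frac{2|\mathcal A|}{(1-\gamma)^2}.$$

Let $d_{\mathbf w}$ and $d^*$ be the state marginals of $\nu_{\mathbf w}$ and $\nu^*$. Both are at least $\sigma=(1-\gamma)p_{\min}$ in every state. Define

$$V(\mathbf w)(s,a)=\frac{d^*(s)}{d_{\mathbf w}(s)}\Big(\mathbf w(s,a)-\frac{\nu^*(s,a)}{d^*(s)}\Big).$$

The derivative $\partial J/\partial\mathbf w(s,a)$ equals $d_{\mathbf w}(s)$ times the action-value vector at $(s,a)$. By the performance difference lemma,

$$\nabla J(\mathbf w)V(\mathbf w)=-\mathbb E_{\nu^*}[\mathrm{Adv}_{\mathbf w}]=J(\mathbf w)-J^*.$$

Each block of $-V(\mathbf w)$ points from $\mathbf w(s,\cdot)$ toward a point of its simplex, so the normal cone condition holds. The multilinear bound also shows that $d_{\mathbf w}$ is $\sqrt{|\mathcal A|}/(1-\gamma)$-Lipschitz in $\ell_1$. Thus Assumption 5 holds on all of $\mathbf Q$, with

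$$b=0,\qquad\rho=1,\qquad D=\frac{\sqrt2}\sigma,\qquad K=\frac1\sigma+\frac{\sqrt{2|\mathcal A|}}{\sigma^2(1-\gamma)}.$$

Now tighten the constraint by $\kappa=\xi\epsilon/4$. The tightened problem has an optimal policy because the attainable returns form a compact set, and it satisfies Assumption 1 with $\xi/2$. Mixing the original optimal policy with $\bar\pi$, with weight $\kappa/\xi$ on $\bar\pi$, shows that the optimal value rises by at most $2\kappa/\xi=\epsilon/2$.

Apply the proof of Theorem 2 to the tightened problem, with the constants above and accuracy $\kappa$. With probability at least $1-\delta$, every iterate after $\tilde O(\epsilon^{-2})$ iterations satisfies $\phi_1+\kappa\le\kappa$. Its optimality gap for the original problem is at most $\epsilon/2+\kappa\le\epsilon$. ∎
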